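# A short proof that priority graphs encode homotopy classes in multirobot coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many robots move along fixed paths, never backwards, and must avoid pairwise collisions. Gregoire, Bonnabel and de La Fortelle showed that, if the collision set of each pair of robots is open and convex, two solutions are homotopic exactly when they induce the same priority graph. We give a self-contained proof that takes about half a page and only requires the collision sets to be connected. Its one lemma follows from the intermediate value theorem, applied to the sum of the positions of two robots. This lemma replaces the completion lemma, the boundary argument and the separate continuity argument of the original proof.

## 1. Introduction

When each robot of a fleet is confined to a given path, a joint motion is a non-decreasing curve in a cube, the coordination space [1]. Each pair of robots that can collide removes a cylinder from this cube. References [2, 3] studied the homotopy classes of collision-free curves by means of CAT(0) geometry. Gregoire, Bonnabel and de La Fortelle [4, Theorem 2] proved that, for cylinders with open convex cross-sections, these classes are in bijection with the feasible priority graphs. This is the theorem proved here. The control law that [4] builds on priorities is not discussed.

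The proof in [4], also presented in the thesis [5], is the simplest we know of. It has four stages.

1. A South-West and North-East completion lemma keeps feasible paths out of the intersection of two enlarged cylinders. It is quoted in [4] and proved in [5, Appendix A.2].
2. From this lemma, an argument on the boundaries of two set differences shows that opposite priorities exclude each other [4, Theorem 1].
3. Openness of the enlarged cylinders then gives homotopy invariance.
4. The complements of the enlarged cylinders are stable under both minimum and maximum, and a nested min–max formula gives the required homotopy.

Our contribution is to replace the first three stages by one observation. Fix a single pair of positions at which two robots would collide. At some instant their actual positions have the same sum as that pair. One robot is then strictly past its collision position, and the other is strictly short of its own. These two strict inequalities select one robot, rule out the other, and survive small perturbations. Exclusivity and invariance follow together by connectedness. The fourth stage shrinks too, because a collision at the maximum of two configurations exhibits two opposite priorities directly from their definition.

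Two ingredients of that last step are not ours. The maximum of two solutions with the same priorities is used in [4] and in [6, proof of Proposition 9]. The deformation (4) below is the one Raussen [7] uses for directed paths in sets closed under least upper bounds. Substituting it into [4] would shorten the fourth stage but leave the first three in place. No result of these papers is assumed below.

Section 2 gives the definitions and the lemma. Section 3 proves the theorem and then, as a complement, treats arbitrary collision sets and deformations in which robots may reverse. Section 4 concludes.

## 2. A local tool: the leader at a collision configuration

### 2.1. The coordination space

We follow the notation of [4]. Let $\mathcal R$ be a finite set of robots and $\chi=[0,1]^{\mathcal R}$. Order and maxima in $\chi$ are taken coordinatewise. For $i\ne j$, the *collision set* $\kappa_{ij}\subset[0,1]^2$ consists of the pairs of positions at which $i$ and $j$ collide. Put

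$$
\chi^{\mathrm{obs}}_{ij}=\chi^{\mathrm{obs}}_{ji}=\{x\in\chi:(x_i,x_j)\in\kappa_{ij}\},
\qquad
\chi^{\mathrm{free}}=\chi\setminus\bigcup_{i\ne j}\chi^{\mathrm{obs}}_{ij}.
$$

In [4] each $\kappa_{ij}$ is an open convex subset of $(0,1)^2$. Examples are a rectangle for two robots at a crossing, and a diagonal band for two robots in the same lane. In this section the sets $\kappa_{ij}$ are arbitrary.

**Definition 1 (Feasible path, homotopy).** A *feasible path* is a continuous non-decreasing map $\varphi:[0,1]\to\chi^{\mathrm{free}}$ from $(0,\dots,0)$ to $(1,\dots,1)$. A *homotopy* is a family $(H_\alpha)_{\alpha\in[0,1]}$ of feasible paths such that $H_\alpha(t)$ is continuous in $(\alpha,t)$. The paths $H_0$ and $H_1$ are then *homotopic*.

As in [4], the set of feasible paths carries the topology of pointwise convergence.

**Definition 2 (Priority graph).** Along a feasible path $\varphi$, robot $i$ has *priority* over robot $j\neq i$, written $i\succ j$, if $\varphi$ meets $\chi^{\mathrm{obs}}_{ij}+\mathbb R_+\mathbf e_i-\mathbb R_+\mathbf e_j$, where $(\mathbf e_i)$ is the canonical basis. The *priority graph* $\Gamma(\varphi)$ has vertex set $\mathcal R$ and an edge $(i,j)$ whenever $i\succ j$. Graphs of the form $\Gamma(\varphi)$ are called *feasible*.

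### 2.2. Leaders: definition and properties

We apply Definition 2 to one collision configuration at a time.

**Definition 3 (Leader).** Let $\varphi$ be feasible and $y\in\chi^{\mathrm{obs}}_{ij}$. Along $\varphi$, robot $i$ *leads* robot $j$ at $y$ if

$$
\varphi_i(t)\ge y_i\quad\text{and}\quad\varphi_j(t)\le y_j\qquad\text{for some }t\in[0,1].
\tag{1}
$$

Membership in $\chi^{\mathrm{obs}}_{ij}$ involves only the coordinates $i$ and $j$. So $i\succ j$ says precisely that $i$ leads $j$ at some $y\in\chi^{\mathrm{obs}}_{ij}$.

**Lemma 1 (The leader is unique and locally constant).** *For every feasible path $\varphi$ and every $y\in\chi^{\mathrm{obs}}_{ij}$, exactly one of $i,j$ leads the other at $y$. This robot, the leader, is a locally constant function of $(\varphi,y)$.*

*Proof.* The continuous function $\varphi_i+\varphi_j$ goes from $0$ to $2$, so it equals $y_i+y_j$ at some time $t_0$. Since $\varphi$ is collision-free, $(\varphi_i(t_0),\varphi_j(t_0))\ne(y_i,y_j)$. Hence, after exchanging $i$ and $j$ if necessary,

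$$
\varphi_i(t_0)>y_i\quad\text{and}\quad\varphi_j(t_0)<y_j.
\tag{2}
$$

By (2), $i$ leads $j$. By (2) and monotonicity, $\varphi_j<y_j$ on $[0,t_0]$ and $\varphi_i>y_i$ on $[t_0,1]$, so $j$ does not lead $i$. Finally, the strict inequalities (2) remain true, with the same $t_0$, for all pairs near $(\varphi,y)$. ∎

## 3. Homotopy classes and priorities

### 3.1. The classification theorem

**Theorem 1 (Priority graphs encode homotopy classes).** *Assume that every $\kappa_{ij}$ is connected or empty, as is the case if it is convex. Two feasible paths are homotopic if and only if they have the same priority graph. Thus $\Gamma$ induces a bijection from homotopy classes onto feasible priority graphs.*

*Proof of invariance.* Let $H$ be a homotopy and $i\ne j$. If $\chi^{\mathrm{obs}}_{ij}$ is empty, no priority graph has an edge between $i$ and $j$. Otherwise, by Lemma 1, the leader along $H_\alpha$ at $y$ is a locally constant function of $(\alpha,y)$ on the connected set $[0,1]\times\chi^{\mathrm{obs}}_{ij}$. It is therefore always the same robot, say $i$, and every $H_\alpha$ has $i\succ j$ and $j\not\succ i$. Hence $\Gamma(H_0)=\Gamma(H_1)$. Applied to a constant homotopy, this also shows that

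$$
\text{no feasible path has both } i\succ j \text{ and } j\succ i. \tag{3}
$$

∎

*Proof of uniqueness.* Let $\Gamma(\varphi)=\Gamma(\psi)=G$. We claim that $y=\max\{\varphi(t),\psi(t')\}$ is collision-free for all $t,t'\in[0,1]$. Suppose that $y\in\chi^{\mathrm{obs}}_{ij}$. One of the points $\varphi(t),\psi(t')$ has $i$-th coordinate $y_i$, and its $j$-th coordinate is at most $y_j$. Along the corresponding path $i$ leads $j$ at $y$, so $(i,j)$ is an edge of $G$. By symmetry so is $(j,i)$, contradicting (3).

It follows that

$$
H_\alpha(t)=\max\{\varphi(t),\psi(\alpha t)\}
\tag{4}
$$

is collision-free. It is continuous in $(\alpha,t)$ and non-decreasing in $t$, with $H_\alpha(0)=(0,\dots,0)$ and $H_\alpha(1)=(1,\dots,1)$. Thus $H_0=\varphi$ is homotopic to $H_1=\max\{\varphi,\psi\}$. By symmetry $\psi$ is homotopic to the same path, hence to $\varphi$. ∎

This proves [4, Theorem 2] in full: robots may stop or follow one another, and the priority graph may contain cycles. The proof of invariance uses only the continuity of $\alpha\mapsto H_\alpha(t)$ for each $t$, whereas (4) is jointly continuous. The theorem therefore holds whether deformations are required to be continuous for pointwise or for uniform convergence.

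### 3.2. Arbitrary collision sets and backward motion

This subsection is not needed for Theorem 1. The authors of [6] note that convexity excludes some real intersections, such as two opposite left turns, and expect that it can be relaxed. Leaders classify feasible paths with no assumption on the collision sets. The classes also stay the same if robots may reverse during a deformation. Goubault and Mimram [8] prove a statement of this last kind for non-positively curved precubical sets.

**Proposition 1 (Leaders encode homotopy classes).** *For arbitrary sets $\kappa_{ij}$ and feasible paths $\varphi,\psi$, the following are equivalent.*

- *(a) The paths are homotopic in the sense of Definition 1.*
- *(b) They are homotopic in $\chi^{\mathrm{free}}$ with fixed endpoints, through continuous paths that need not be non-decreasing.*
- *(c) For all $i\ne j$, they have the same leader at every $y\in\chi^{\mathrm{obs}}_{ij}$.*

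By Lemma 1, it suffices to check (c) at one point of each connected component of each cylinder.

*Proof.* Clearly (a) implies (b).

Assume (b) and fix $y\in\chi^{\mathrm{obs}}_{ij}$. The plane curve $z(t)=(\varphi_i(t)-y_i,\ \varphi_j(t)-y_j)$ avoids the origin. Let $\theta(\varphi)$ be the net change of a continuous polar angle along it. This quantity is invariant under fixed-endpoint homotopies in the punctured plane, so $\theta(\varphi)=\theta(\psi)$.

If $i$ is the leader along $\varphi$, then $j$ does not lead, which means that $z$ avoids the quadrant $\{z_1\le0,\ z_2\ge0\}$. Its angle can then be taken in $(-\pi,\pi/2)$. Since $z(0)\le0\le z(1)$, this angle starts in $(-\pi,-\pi/2]$ and ends in $[0,\pi/2)$, so $\theta(\varphi)>0$. If $j$ is the leader, exchanging the coordinates gives $\theta(\varphi)<0$. The sign of $\theta$ thus determines the leader, and (c) follows.

Assume (c) and suppose that $y=\max\{\varphi(t),\psi(t')\}$ lies in $\chi^{\mathrm{obs}}_{ij}$. As in the proof of uniqueness, each of $i$ and $j$ is then the leader at $y$ along one of the two paths. This contradicts (c) and Lemma 1. So (4) and its counterpart with $\varphi,\psi$ exchanged are again homotopies, which gives (a). ∎

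**Example 1 (Connectedness cannot be dropped from Theorem 1).** Take two robots and $\kappa_{12}=(0.2,0.3)^2\cup(0.7,0.8)^2$. Along the polygonal path through $(0,0)$, $(\tfrac12,0)$, $(\tfrac12,1)$, $(1,1)$, robot 1 leads on the first square and robot 2 on the second. Along the mirror image of this path in the diagonal, the leaders are exchanged. Both paths have $1\succ2$ and $2\succ1$, but by Proposition 1 they are not homotopic.

## 4. Conclusions and perspectives

For connected collision sets, the encoding of homotopy classes by priority graphs follows from the two inequalities (2) and the deformation (4). Neither convexity nor openness is needed. Connectedness serves only to merge the leaders at the various collision configurations of a pair into a single edge.

The argument does depend on collisions being pairwise. It says nothing about constraints involving three or more robots at once, such as a zone of limited capacity. For box-shaped constraints of that kind, the models of [7] are a natural starting point.
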